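\documentclass[11pt]{article}
\usepackage{latexsym}
\usepackage{amsfonts}
\usepackage{amsmath}
\numberwithin{equation}{section}

\newcommand{\qed}{\hfill $\Box$}
\newcommand{\Err}{{\cal E}}
\newcommand{\re}{{\rm Re}\,}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Exact Turnpike Rate and Critical Interest Rate for an Investment Model with Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}
Bian and Zheng (2015) proved that if a concave utility equals $(x^p/p)(1+O(x^{-\alpha}))$ at large wealth, $0<\alpha<p<1$, then its optimal portfolio in a Black--Scholes market approaches the Merton portfolio at the rate $e^{-r\alpha t}$, where $r>0$ is the interest rate and $t$ the horizon. They asked whether the rate extends to L\'evy markets. We show that in general it does not, and we find how much of it survives. Our market has one stock with square integrable L\'evy returns, and the proportion invested lies in a compact interval with the Merton proportion in its interior. The error is a weighted mean square over the first unit of time. We prove convergence with every exponent below an explicit number $c^*>r\alpha/2$. If the returns have a Brownian part, or an infinite jump measure with a continuous density, then $c^*>r\alpha$. If they are compound Poisson with nonzero drift, and the jump law consists of atoms and a piecewise continuous density, then the exponent $r\alpha$ holds below an explicit critical interest rate and fails above it, even for a smooth utility with convergent relative risk aversion. In all three cases $c^*$ is the best possible exponent, provided the Merton wealth has a nonnegative logarithmic growth rate.

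\newpage

\section{Introduction}
Turnpike theorems tell an investor with a distant horizon that she may act as if her utility were a power function, provided it resembles one at large wealth. To use such a theorem one has to know how distant the horizon must be. The answer depends on how close the resemblance is, and we shall see that it also depends on fine properties of the distribution of returns.

Let $U$ be an increasing concave utility such that, for some $0<\alpha<p<1$,
\begin{equation}\label{hyp}
U(x)=\frac{x^p}{p}\left(1+O(x^{-\alpha})\right),\quad x\to\infty .
\end{equation}
Denote by $A(t,x)$ the optimal amount in the stock at wealth $x$ and time to horizon $t$, and by $\pi^*$ the Merton proportion for $x^p/p$. In a Black--Scholes market with interest rate $r>0$, Bian and Zheng (2015, Corollary 4.2) prove that, for large $t$,
\begin{equation}\label{BZ}
|A(t,x)-\pi^*x|\leq D(x)e^{-r\alpha t}.
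\end{equation}
A notable feature of this result is that (\ref{hyp}) involves no derivative of $U$. They close their paper by asking whether the turnpike property and its rate hold for other price processes, and they name L\'evy processes as one case.

The qualitative theory goes well beyond the Black--Scholes model. After Huberman and Ross (1983), Cox and Huang (1992) and Huang and Zariphopoulou (1999), it was extended to complete markets with stochastic coefficients by Dybvig et al. (1999) and to semimartingale markets by Guasoni et al. (2014). Less is known about rates. Bian and Zheng (2019) add consumption to the Black--Scholes model. Yamamichi (2025) bounds the error by a power of the bond price in complete Brownian factor models, for $p\leq0$ and under conditions on the inverse marginal utility and its derivative. These two papers prove upper bounds, and in both of them prices are continuous.

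We answer the question for L\'evy markets under (\ref{hyp}). The market has one stock with square integrable returns, and the proportion invested is confined to an interval $[0,\bar\pi]$ with $\pi^*$ in its interior. Let $\xi$ be the Merton wealth started from 1, and put
\[
\kappa(s)=\ln E[\xi_1^s],\qquad d(s)=\kappa(p)-\kappa(p-s)-rs .
\]
The function $d$ is positive on $(0,1)$ and is determined by the excess returns, independently of $r$. Let $\lambda=\infty$ if the returns have a Brownian part. Otherwise let $\lambda$ be the weighted intensity of those jumps whose size has a regular density (see (\ref{lambda})). The relevant exponent is
\begin{equation}\label{cstar}
c^*=\min\left\{\kappa(p),\ \ r\alpha+d(\alpha),\ \ \frac{r\alpha}{2}+d\Big(\frac{\alpha}{2}\Big)+\lambda\right\}.
\end{equation}
Our results are the following.
\begin{enumerate}
\item In every such market, and for every utility satisfying (\ref{hyp}) and $U(0)=0$, the error is $O(e^{-ct})$ for all $c<c^*$ (Theorem \ref{upper}).
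\item Suppose that $\lambda=\infty$, or that the returns are compound Poisson with drift as in Assumption \ref{CP}. If $c^*<\kappa(p)$, which is true whenever $E[\ln\xi_1]\geq0$, then $c^*$ cannot be increased (Theorem \ref{lower}). This is the main result.
\item Under Assumption \ref{CP} the exponent $r\alpha$ is valid for $r<r_c$ and false for $r>r_c$, where $r_c=(2/\alpha)(d(\alpha/2)+\lambda)$ (Corollary \ref{critical}). The failure occurs in Poisson markets arbitrarily close to a Black--Scholes market (Example \ref{exPoisson}).
\end{enumerate}
We do not assume that the value function is smooth, so in general we measure the error in mean square over the first unit of time (see (\ref{error})). In the compound Poisson case we also obtain the pointwise form (\ref{BZ}), both of the upper bound, for differentiable $U$, and of the counterexample.

The last entry of (\ref{cstar}) has a simple origin. Concavity and (\ref{hyp}) control $U'$ only to relative order $x^{-\alpha/2}$, and rapid oscillations of that size are possible. Brownian noise averages them out, and so does a single jump with a smooth density. They survive on the event that no such jump occurs. The difficulty is that the market is in general incomplete, so the linear dual equation used by Bian and Zheng is not available. The investor may switch off the noise that does the averaging, and she may shift her terminal wealth on the scale of the oscillations. For the lower bound this shift has to be controlled on an exponentially rare event.

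Several of our tools are classical. The scaling identity in Lemma \ref{envelope} is familiar from Kramkov and Schachermayer (1999), and the comparison with the Merton wealth in Section 2 is in the spirit of Guasoni et al. (2014). The two integrations by parts in Section 3 follow ideas of Bismut (1981, 1983). The role of atoms is analogous to the failure of Cram\'er's condition in Edgeworth expansions, see Feller (1971, Chapter XVI).

Section 2 describes the market and estimates the value function. Section 3 estimates its derivative and deduces the convergence rate. Section 4 constructs the utilities that attain the rate, identifies the critical interest rate and gives examples. Section 5 concludes.

\section{L\'evy Markets and Value Functions}
The market has a bank account with interest rate $r>0$ and a stock with $dS_s=S_{s-}(r\,ds+dL_s)$. The excess return $L$ is a L\'evy process with mean $E[L_1]=b>0$, Brownian part $\sigma W$, $\sigma\geq0$, and L\'evy measure $\nu$. The filtration $\{{\cal F}_s\}$ is the augmented filtration of $L$. Fix $\bar\pi\geq1$. A strategy is a predictable process $\pi$ with values in $[0,\bar\pi]$, and its wealth satisfies
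\[
dX_s=X_{s-}(r\,ds+\pi_s\,dL_s),\quad X_0=x>0 .
\]
Throughout the paper $0<\alpha<p<1$ are fixed, $\beta=p-\alpha/2$, and
\[
g(\pi)=\pi b-\frac12(1-p)\sigma^2\pi^2+\int\Big(\frac{(1+\pi z)^p-1}{p}-\pi z\Big)\nu(dz).
\]

\begin{assumption}\label{market}
The measure $\nu$ is carried by ${\cal Z}=(-1/\bar\pi,\infty)\setminus\{0\}$ and $\int z^2\nu(dz)<\infty$. The maximum of $g$ over $[0,\bar\pi]$ is attained at an interior point $\pi^*$.
\end{assumption}

\begin{assumption}\label{utility}
The function $U$ is continuous, increasing and concave on $[0,\infty)$ with $U(0)=0$, and $\phi(x):=U(x)-x^p/p$ satisfies $|\phi(x)|\leq K(1+x^{p-\alpha})$ for some constant $K$.
\end{assumption}

Both assumptions are in force from now on. The bound on $\phi$ is equivalent to (\ref{hyp}). If $\nu$ has support $[-1,\infty)$, then $\bar\pi=1$ and the constraint on $\pi$ only says that wealth stays positive. The letter $C$ denotes positive constants that do not depend on $t$, $x$ or the strategy, and that depend on $U$ only through $K$. We write $C(x)$ when dependence on $x$ is allowed.

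The value function is $u(t,x)=\sup_\pi E[U(X_t)]$, so $t$ is the time to horizon. We use the following standard facts. For all strategies $E[\sup_{s\leq t}X_s^2]\leq Cx^2e^{Ct}$. The function $u$ is continuous, and it is concave and increasing in $x$ with $u(t,0)=0$. An optimal strategy exists, because the amounts $\pi X_-$ form a closed bounded convex subset of $L^2(ds\times dP)$ on which the objective is concave and continuous. Finally we use the dynamic programming principle, see for example Bouchard and Touzi (2011): the process $u(t-s,X_s)$, $0\leq s\leq t$, is a supermartingale for every strategy and a martingale for an optimal one.

For $t\geq1$ and an optimal strategy $\pi$ for $(t,x)$, with wealth $X$, define the turnpike error by
\begin{equation}\label{error}
\Err(t,x)=\left(E\int_0^1X_s^p(\pi_s-\pi^*)^2ds\right)^{1/2}.
\end{equation}
Our estimates hold for every choice of optimal strategy. By the Cauchy--Schwarz inequality, $C(x)\Err(t,x)$ dominates $E\int_0^1|\pi_sX_s-\pi^*X_s|ds$, which is the error in (\ref{BZ}) averaged along the optimal path.

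We next collect some facts on the power utility, for which the constant proportion $\pi^*$ is optimal (Kallsen (2000)). Let $\xi$ be its wealth with $\xi_0=1$, and write $\eta_s=x\xi_s$. Since $1+\pi^*z\geq1-\pi^*/\bar\pi>0$ on ${\cal Z}$, we have $E[\xi_t^\zeta]=e^{t\kappa(\zeta)}$ for all complex $\zeta$ with $\re\zeta\leq2$, where
\[
\kappa(\zeta)=\zeta(r+\pi^*b)+\frac12\zeta(\zeta-1)(\sigma\pi^*)^2+\int\big((1+\pi^*z)^\zeta-1-\zeta\pi^*z\big)\nu(dz).
\]
In particular $\kappa(p)=p(r+g(\pi^*))$. The function $g$ is continuous on $[0,\bar\pi]$ and smooth inside, and $g''$ is bounded above by a negative constant. Hence $\ell(\pi):=g(\pi^*)-g(\pi)$ satisfies
\begin{equation}\label{ell}
C^{-1}(\pi-\pi^*)^2\leq\ell(\pi)\leq C(\pi-\pi^*)^2,\quad 0\leq\pi\leq\bar\pi .
\end{equation}
For any strategy, Ito's lemma shows that $X^p/p$ has drift $X^p(\kappa(p)/p-\ell(\pi))$ and a square integrable martingale part. Thus $e^{-\kappa(p)s}X_s^p$ is a supermartingale and
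\begin{equation}\label{loss}
\frac1pE[X_t^p]=\frac1px^pe^{\kappa(p)t}-E[\Lambda_t],\qquad
\Lambda_t:=\int_0^te^{\kappa(p)(t-s)}X_s^p\ell(\pi_s)ds .
\end{equation}
Similarly, the relative drift of $\xi^{p-1}X$ is $\kappa(p)+(\pi-\pi^*)g'(\pi^*)=\kappa(p)$. This has two consequences. First, taking $\pi=0$ gives $\kappa(p-1)+r=\kappa(p)$. So the strictly concave function $d(s)=\kappa(p)-\kappa(p-s)-rs$ vanishes at $0$ and $1$ and is positive in between, and $\kappa(p)=rp+d(p)>rp$. Second, $E[\eta_t^{p-1}X_t]\leq E[\eta_t^p]$, so that
\begin{equation}\label{B}
B_t:=\frac{\eta_t^p}{p}+\eta_t^{p-1}(X_t-\eta_t)-\frac{X_t^p}{p}\geq0
\quad\mbox{satisfies}\quad E[B_t]\leq E[\Lambda_t].
\end{equation}
If $X_t>(1+\epsilon)\eta_t$, then $B_t/X_t^p$ is bounded below by a positive constant that depends only on $\epsilon$ and $p$. Therefore, for $0<\gamma<p$ and $\epsilon>0$,
\begin{equation}\label{compare}
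X_t^\gamma\leq(1+\epsilon)\eta_t^\gamma+\epsilon B_t+C_{\gamma,\epsilon}.
\end{equation}

Let ${\cal D}$ be the set of functions $f\in C^1_c({\cal Z})$ with $0\leq f(z)dz\leq\nu(dz)$. It contains $f=0$. Define
\begin{equation}\label{lambda}
\lambda=\sup_{f\in{\cal D}}\int(1+\pi^*z)^\beta f(z)dz\ \mbox{ if }\sigma=0,\qquad \lambda=\infty\ \mbox{ if }\sigma>0 .
\end{equation}
If $\sigma=0$ and the absolutely continuous part of $\nu$ has a lower semicontinuous density $n$, then approximation from below gives $\lambda=\int(1+\pi^*z)^\beta n(z)dz$. This covers all piecewise continuous densities. Put
\[
m_1=\max\{0,\kappa(p-\alpha)\},\qquad m=\max\{m_1,\kappa(\beta)-\lambda\}.
\]
Then (\ref{cstar}) reads $c^*=\kappa(p)-m$, and $c^*>r\alpha/2$.

We study the difference $w(t,x)=u(t,x)-x^pe^{\kappa(p)t}/p$. By (\ref{loss}) it is itself a value function:
\begin{equation}\label{w}
w(t,x)=\sup_\pi E[\phi(X_t)-\Lambda_t].
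\end{equation}
Its size is measured by $\rho(t,x)=(1+x^{p-\alpha})e^{m_1t}$.

\begin{lemma}\label{value}
Let $X$ be optimal for $(t,x)$. Then, for $0\leq s\leq t$,
\[
|w(t,x)|+E[\Lambda_t]+E[B_t]+E[\rho(t-s,X_s)]\leq C\rho(t,x).
\]
\end{lemma}

\noindent{\it Proof.} Comparing with the strategy $\pi^*$ in (\ref{w}), we get
\[
E[\Lambda_t]\leq E[\phi(X_t)-\phi(\eta_t)]\leq K\big(2+E[\eta_t^{p-\alpha}]+E[X_t^{p-\alpha}]\big).
\]
Apply (\ref{compare}) with $K\epsilon\leq1/2$ and use (\ref{B}). This gives $E[B_t]\leq E[\Lambda_t]\leq C\rho(t,x)$. Since $\Lambda_s\leq e^{-\kappa(p)(t-s)}\Lambda_t$, the same two inequalities at time $s$ give
\[
E[X_s^{p-\alpha}]\leq 2x^{p-\alpha}e^{m_1s}+Ce^{-\kappa(p)(t-s)}\rho(t,x)+C .
\]
As $0\leq m_1\leq\kappa(p)$, we obtain $E[\rho(t-s,X_s)]\leq C\rho(t,x)$. The case $s=t$ bounds $E|\phi(X_t)|$, and hence $|w|$. \qed

\medskip
The next lemma shows where the exponent $\alpha/2$ comes from.

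\begin{lemma}\label{envelope}
Assume that $U\in C^1(0,\infty)$. Then $u$ is differentiable in $x$. Put
\[
H=xw_x,\qquad J=xu_x-pu=H-pw .
\]
If $X$ is optimal for $(t,x)$ and $\tau\leq t$ is a stopping time, then
\begin{equation}\label{mart}
X_\tau u_x(t-\tau,X_\tau)=E[X_tU'(X_t)|{\cal F}_\tau],\qquad J(t-\tau,X_\tau)=E[J(0,X_t)|{\cal F}_\tau].
\end{equation}
Furthermore $|J|\leq u$ and
\begin{equation}\label{half}
|x\phi'(x)|+|J(0,x)|\leq C(1+x^\beta).
\end{equation}
\end{lemma}

\noindent{\it Proof.} For $\theta>0$ the process $\theta X$ is a wealth process, so
\[
u(t-\tau,\theta X_\tau)-u(t-\tau,X_\tau)\geq E[U(\theta X_t)-U(X_t)|{\cal F}_\tau].
\]
Divide by $\theta-1$ and let $\theta\to1$ from each side, using $|U(\theta y)-U(y)|\leq|\theta-1|U(y)$. The right and left derivatives satisfy $X_\tau u_x^+\geq E[X_tU'(X_t)|{\cal F}_\tau]\geq X_\tau u_x^-$, while $u_x^+\leq u_x^-$ by concavity. This proves differentiability (take $\tau=0$) and the first identity. The second follows because $u(t-s,X_s)$ is a martingale. The bound $|J|\leq u$ follows from $0\leq xu_x\leq u$.

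For $0<h\leq1/2$, concavity gives $U(x+hx)-U(x)\leq hxU'(x)\leq U(x)-U(x-hx)$. Both outer terms differ from $hx^p$ by at most $C(h^2x^p+1+x^{p-\alpha})$. Choosing $h=\frac12\min\{1,x^{-\alpha/2}\}$ proves (\ref{half}). \qed

\section{Smoothing and Convergence Rate}
Lemmas \ref{value} and \ref{envelope} give a better bound for $w$ than for its derivative. In this section we find how much of the gap is closed by the noise, and then pass from the derivative to the portfolio.

We begin with jumps. For $f\in{\cal D}$ let $k$ be the density of $f(z)dz$ with respect to $\nu$, chosen with values in $[0,1]$ and equal to zero off the support of $f$. Put
\[
Y_t=\prod_{s\leq t}\big(1-k(\Delta L_s)\big),\qquad \kappa_f(\zeta)=\kappa(\zeta)-\int(1+\pi^*z)^\zeta f(z)dz .
\]
One may think of $Y_t$ as the conditional probability that no jump up to time $t$ was drawn from the component $f$. By the exponential formula for Poisson random measures,
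\begin{equation}\label{Ymart}
Y_s\,\xi_s^\zeta\,e^{-s\kappa_f(\zeta)}\ \mbox{ is a martingale with mean 1, for }\re\zeta\leq2 .
\end{equation}

\begin{lemma}\label{jumps}
Assume that $U\in C^1(0,\infty)$ and $f\in{\cal D}$. If $X$ is optimal for $(t,x)$, then
\begin{eqnarray}
|H(t,x)-E[Y_tJ(0,X_t)]|&\leq& C(1+t)\rho(t,x),\label{thin}\\
|H(t,x)|&\leq& Cx^\beta e^{\kappa_f(\beta)t}+C(1+t)\rho(t,x),\label{Hjump}
\end{eqnarray}
where $C$ may depend on $f$.
\end{lemma}

\noindent{\it Proof.} We have $1-Y_t=\sum_{s\leq t}Y_{s-}k(\Delta L_s)$, a finite sum. Apply (\ref{mart}) at time 0 and at the successive times of the jumps in the support of $f$. The compensation formula then gives
\[
J(t,x)-E[Y_tJ(0,X_t)]=E\int_0^tY_{s-}\,j(t-s,X_{s-},\pi_s)ds,
\]
where $j(s,y,\pi)=\int J(s,y(1+\pi z))f(z)dz$. If $\pi\geq\pi^*/2$, we write
\[
J(s,y(1+\pi z))=\Big(\frac{1+\pi z}{\pi}\,\frac{\partial}{\partial z}-p\Big)w(s,y(1+\pi z))
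\]
and integrate by parts in $z$. Lemma \ref{value} gives $|j|\leq C\rho(s,y)$. If $\pi<\pi^*/2$, then $\ell(\pi)$ is bounded away from zero, and we use $|J(s,y)|\leq u(s,y)\leq y^pe^{\kappa(p)s}/p+C\rho(s,y)$. In both cases
\[
|j(s,y,\pi)|\leq C\rho(s,y)+Cy^pe^{\kappa(p)s}\ell(\pi).
\]
Thus $|J(t,x)-E[Y_tJ(0,X_t)]|\leq C\int_0^tE[\rho(t-s,X_s)]ds+CE[\Lambda_t]$. Since $H=J+pw$, Lemma \ref{value} yields (\ref{thin}). By (\ref{half}) and (\ref{compare}), $|J(0,X_t)|\leq C(1+\eta_t^\beta+B_t)$. Now (\ref{Hjump}) follows from (\ref{Ymart}) and Lemma \ref{value}. \qed

\medskip
A Brownian part closes the gap up to a factor $t$.

\begin{lemma}\label{brown}
Assume that $U\in C^1(0,\infty)$ and $\sigma>0$. Then $|H(t,x)|\leq Ct(1+x^p)e^{m_1t}$ for $t\geq1$.
\end{lemma}

\noindent{\it Proof.} Let $\pi$ be optimal for $(t,x)$, with wealth $X$. For real $\delta$ put
\[
Z_\delta=\exp\Big(\frac{\delta W_1}{\sigma\pi^*}-\frac{\delta^2}{2(\sigma\pi^*)^2}\Big),\qquad
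V_s=1-\frac1{\pi^*}\int_0^{s\wedge1}\pi_{s'}ds' .
\]
By Girsanov's theorem, under $Z_\delta\,dP$ the process $L_s-\delta(s\wedge1)/\pi^*$ has the original law of $L$. It generates the same filtration as $L$. In this copy of the market the strategy $\pi$, started from $xe^\delta$, has wealth $X_se^{\delta V_s}$. Hence (\ref{w}) gives
\[
w(t,xe^\delta)\geq E\Big[Z_\delta\Big(\phi(X_te^{\delta V_1})-\int_0^te^{p\delta V_s}e^{\kappa(p)(t-s)}X_s^p\ell(\pi_s)ds\Big)\Big],
\]
with equality at $\delta=0$. Both sides are differentiable in $\delta$, the right side by dominated convergence, so their derivatives at 0 agree. As $V$ is bounded, (\ref{half}) gives
\[
|H(t,x)|\leq CE\big[|W_1|(|\phi(X_t)|+\Lambda_t)\big]+CE[|V_1|X_t^\beta]+C(1+E[\Lambda_t]).
\]
In the first term, the event $\{|W_1|\leq t\}$ contributes at most $Ct\rho(t,x)$ by Lemma \ref{value}. Its complement contributes at most $C(1+x^p)e^{Ct-t^2/8}$ by the Cauchy--Schwarz inequality. For the second term, (\ref{ell}) gives $V_1^2\leq C\int_0^1\ell(\pi_s)ds$. Since $E[X_t^p|{\cal F}_s]\leq e^{\kappa(p)(t-s)}X_s^p$, we get $E[V_1^2X_t^p]\leq CE[\Lambda_t]$. Therefore
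\[
E[|V_1|X_t^\beta]\leq E[V_1^2X_t^p]^{1/2}E[X_t^{p-\alpha}]^{1/2}\leq C\rho(t,x).
\]
The third term is bounded by Lemma \ref{value}. \qed

\medskip
For a locally Lipschitz function $G$ on $(0,\infty)$, let $\|G\|$ be the essential supremum of $(|G(y)|+|yG'(y)|)/(1+y^p)$.

\begin{lemma}\label{oneperiod}
For every strategy started from $x$,
\[
E|G(X_1)-G(\eta_1)|\leq C(x)\,\|G\|\,E[\Lambda_1]^{1/2}.
\]
\end{lemma}

\noindent{\it Proof.} Let $R=X_1/\eta_1$. Integrating $G'$ if $R\geq1/2$, and using the bound on $|G|$ if $R<1/2$, we get
\[
|G(X_1)-G(\eta_1)|\leq C\|G\|(1+\eta_1^p)|R^p-1| .
\]
Now $B_1=\eta_1^p\Psi(R)$, where $\Psi(R)=R-1-(R^p-1)/p$ is positive for $R\neq1$. Inspection at $R=0$, $1$ and $\infty$ shows that $(R^p-1)^2\leq C\Psi(R)(1+R^p)$. So the right side above is at most $C\|G\|(1+\eta_1^{-p})(\eta_1^p+X_1^p)^{1/2}B_1^{1/2}$. All negative moments of $\eta_1$ are finite, so the Cauchy--Schwarz inequality and (\ref{B}) complete the proof. \qed

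\medskip
We can now prove the turnpike property with a rate.

\begin{theorem}\label{upper}
Let Assumptions \ref{market} and \ref{utility} hold. For every $c<c^*$ and $x>0$ there is a constant $D(x)$, which depends on $U$ only through $K$, such that
\[
\Err(t,x)\leq D(x)e^{-ct},\quad t\geq2 .
\]
\end{theorem}

\noindent{\it Proof.} We first show that
\begin{equation}\label{norm}
\|w(t,\cdot)\|\leq Ce^{(\kappa(p)-c)t},\quad t\geq1 .
\end{equation}
Note that $\kappa(p)-c>m$. Suppose $U\in C^1(0,\infty)$. If $\sigma>0$, use Lemmas \ref{value} and \ref{brown}. If $\sigma=0$, choose $f\in{\cal D}$ with $\kappa_f(\beta)<\kappa(p)-c$ and use Lemmas \ref{value} and \ref{jumps}. For general $U$ put $U_i(x)=\int U(xe^y)e^{-py}\chi_i(y)dy$, where $\chi_i$ is a smooth probability density supported in $[-1/i,1/i]$. Then $U_i$ is smooth and satisfies Assumption \ref{utility} with constant $eK$. Since $e^{-2/i}U\leq U_i\leq e^{2/i}U$, the value functions converge pointwise. The bounds on their values and increments expressed by (\ref{norm}) pass to the limit.

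Put $G_t=e^{-\kappa(p)(t-1)}w(t-1,\cdot)$. By dynamic programming and (\ref{loss}), an optimal strategy for $(t,x)$ maximizes
\begin{eqnarray}
\Phi_t(\pi)&:=&e^{-\kappa(p)(t-1)}E[u(t-1,X_1)-u(t-1,\eta_1)]\nonumber\\
&=&E[G_t(X_1)-G_t(\eta_1)]-E[\Lambda_1].\label{Phi}
\end{eqnarray}
Since $\Phi_t(\pi^*)=0$, Lemma \ref{oneperiod} gives $E[\Lambda_1]^{1/2}\leq C(x)\|G_t\|\leq C(x)e^{-ct}$. Finally, by (\ref{ell}), $\Err(t,x)$ and $E[\Lambda_1]^{1/2}$ are comparable up to constant factors. \qed

\begin{remark}{\rm
If $U\in C^1(0,\infty)$ satisfies the stronger condition $U'(x)=x^{p-1}(1+O(x^{-\alpha}))$, then $|J(0,x)|$ is bounded by a multiple of $1+x^{p-\alpha}$. By (\ref{mart}) and Lemma \ref{value}, $|H|$ is then bounded by a multiple of $\rho$, and the proof above gives the exponent $\kappa(p)-m_1>r\alpha$ whatever the value of $\lambda$. So what can fail with jumps is the step from conditions on derivatives to conditions on values, taken in Section 4 of Bian and Zheng (2015).
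}\end{remark}

For compound Poisson returns we can also estimate the feedback control. Assume that $\sigma=0$, $\nu$ is finite and $U\in C^1(0,\infty)$. Let $b_0=b-\int z\,\nu(dz)$ be the drift of $L$ between jumps, and $N_t$ the number of jumps up to time $t$. The Hamiltonian
\[
\pi b_0xu_x(t,x)+\int u(t,x(1+\pi z))\nu(dz)
\]
is concave in $\pi\in[0,\bar\pi]$. We denote any maximizer by $\pi(t,x)$ and put $A(t,x)=x\pi(t,x)$. The derivative of the Hamiltonian, which may be $-\infty$ at $\bar\pi$, is
\[
F(t,x,\pi)=b_0xu_x(t,x)+\int xz\,u_x(t,x(1+\pi z))\nu(dz).
\]
Fix a compact interval $I\subset(0,\bar\pi)$ with $\pi^*$ in its interior. For $\pi\in I$ and $z\in{\cal Z}$, the quantities $1/(1+\pi z)$ and $|z|/(1+\pi z)$ are bounded. For $\pi\in I$ we have $F=x^pe^{\kappa(p)t}g'(\pi)+M$, where
\begin{equation}\label{M}
M(t,x,\pi)=b_0H(t,x)+\int\frac{z}{1+\pi z}H(t,x(1+\pi z))\nu(dz).
\end{equation}

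\begin{lemma}\label{feedback}
Assume that $\sigma=0$, $\nu$ is finite and $U\in C^1(0,\infty)$. If $\pi$ is optimal for $(t,x)$, then $\pi_s$ maximizes the Hamiltonian at $(t-s,X_{s-})$, $ds\times dP$ a.e. Moreover,
\begin{equation}\label{fb}
|\pi(t,x)-\pi^*|\leq Cx^{-p}e^{-\kappa(p)t}\sup_{q\in I}|M(t,x,q)| .
\end{equation}
\end{lemma}

\noindent{\it Proof.} Let $\tilde\pi$ be another strategy and $h=\tilde\pi-\pi$. For $0<\epsilon<1$ the strategy $\pi+\epsilon h$ has terminal wealth
\[
X_t^\epsilon=X_t\exp\Big(\epsilon b_0\int_0^th_sds\Big)\prod_{s\leq t}(1+\epsilon\theta_s),\qquad
\theta_s=\frac{h_s\Delta L_s}{1+\pi_s\Delta L_s}>-1 .
\]
Hence $(U(X_t^\epsilon)-U(X_t))/\epsilon\geq-(Ct+N_t)U(X_t)$, which is integrable. Fatou's lemma, (\ref{mart}) and the compensation formula give
\[
0\geq E\Big[X_tU'(X_t)\Big(b_0\int_0^th_sds+\sum_{s\leq t}\theta_s\Big)\Big]=E\int_0^th_sF(t-s,X_{s-},\pi_s)ds .
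\]
Take $\tilde\pi=\bar\pi$ where $F>0$ and $\tilde\pi=0$ elsewhere. Then $hF\geq0$, so $hF=0$ a.e. This is the first claim.

Suppose $\pi(t,x)>\pi^*$ and let $q=\min\{\pi(t,x),\max I\}$. By concavity $F(t,x,q)\geq0$. So
\[
\pi(t,x)-\pi^*\leq C(q-\pi^*)\leq-Cg'(q)\leq Cx^{-p}e^{-\kappa(p)t}M(t,x,q).
\]
The case $\pi(t,x)<\pi^*$ is symmetric. \qed

\begin{corollary}\label{pointwise}
Under the conditions of Lemma \ref{feedback}, for every $c<c^*$,
\[
|A(t,x)-\pi^*x|\leq C(x+x^{1-p})e^{-ct},\quad t\geq1,\ x>0 .
\]
\end{corollary}

\noindent{\it Proof.} Insert (\ref{norm}) into (\ref{M}) and (\ref{fb}). \qed

\section{Lower Bounds and Critical Interest Rate}
In this section we construct utilities that attain the second and the third entries of (\ref{cstar}). For the second entry a sum of two powers is enough.

\begin{lemma}\label{twopowers}
Let $\gamma=p-\alpha$ and $U(x)=x^p/p+x^\gamma/\gamma$. If $\kappa(\gamma)>0$, then for every $x>0$
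\[
\liminf_{t\to\infty}e^{(r\alpha+d(\alpha))t}\,\Err(t,x)>0 .
\]
\end{lemma}

\noindent{\it Proof.} Here $m_1=\kappa(\gamma)>0$. Let $X$ be optimal for $(t,y)$. By (\ref{w}), (\ref{compare}) and Lemma \ref{value}, for every $\epsilon>0$,
\[
y^\gamma e^{m_1t}\leq\gamma w(t,y)\leq E[X_t^\gamma]\leq y^\gamma e^{m_1t}+C\epsilon\rho(t,y)+C_{\gamma,\epsilon}.
\]
Also $H(t,y)=(1-p/\gamma)E[X_t^\gamma]+pw(t,y)$ by (\ref{mart}). So both $\gamma w$ and $H$ equal $e^{m_1t}(y^\gamma+o(1)(1+y^\gamma))$ as $t\to\infty$, uniformly in $y$. With $\epsilon_t=e^{-(r\alpha+d(\alpha))(t-1)}$, the function $G_t$ in (\ref{Phi}) therefore satisfies
\[
\|G_t-\epsilon_ty^\gamma/\gamma\|=o(\epsilon_t).
\]
A constant strategy $\pi$ has $E[X_1^\gamma]=x^\gamma\exp(\gamma(r+g_\gamma(\pi)))$, where $g_\gamma$ is $g$ with $p$ replaced by $\gamma$. Since $g'(\pi^*)=0$,
\[
g_\gamma'(\pi^*)=-\alpha\sigma^2\pi^*+\int z\big((1+\pi^*z)^{\gamma-1}-(1+\pi^*z)^{p-1}\big)\nu(dz)<0 .
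\]
Use the constant strategy $\pi^*-h\epsilon_t$ in (\ref{Phi}), with $h>0$ fixed. By (\ref{ell}) it has $E[\Lambda_1]\leq C(x)h^2\epsilon_t^2$. Lemma \ref{oneperiod}, applied to $G_t-\epsilon_ty^\gamma/\gamma$, gives
\[
\Phi_t(\pi^*-h\epsilon_t)\geq\epsilon_t^2\big(hx^\gamma e^{\kappa(\gamma)}|g_\gamma'(\pi^*)|-C(x)h^2-o(1)\big).
\]
Choosing $h$ small, we see that $\max\Phi_t\geq\epsilon_t^2/C(x)$ for large $t$. On the other hand, Lemma \ref{oneperiod} applied to the optimal strategy gives $\max\Phi_t\leq C(x)\epsilon_t\Err(t,x)$. \qed

\medskip
For the third entry we work in the following class of markets.

\begin{assumption}\label{CP}
The volatility is $\sigma=0$ and the measure $\nu$ is finite. Moreover $\nu(dz)=n(z)dz+\nu_0(dz)$, where $n\geq0$ is lower semicontinuous and $\nu_0$ is purely atomic. At least one of $b_0$ and $\nu_0$ is nonzero.
\end{assumption}

Put $v_0=r+\pi^*b_0$. Under this assumption
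\begin{equation}\label{kf}
\kappa_f(\zeta)=\zeta v_0-\nu({\cal Z})+\int(1+\pi^*z)^\zeta\big(\nu(dz)-f(z)dz\big).
\end{equation}
If $H(t,y)$ is replaced by $y^\zeta$ in (\ref{M}), the result is $x^\zeta\Gamma(\pi,\zeta)$, where
\[
\Gamma(\pi,\zeta)=b_0+\int z(1+\pi z)^{\zeta-1}\nu(dz).
\]
We first find high frequencies that the atoms hardly damp and to which the portfolio responds.

\begin{lemma}\label{frequency}
Let Assumption \ref{CP} hold and let $\epsilon>0$. There are $f\in{\cal D}$, $\gamma_0>0$ and an unbounded set of numbers $\omega>0$ for which $\zeta=\beta+i\omega$ satisfies
\begin{equation}\label{freq}
|\kappa_f(\zeta)-\kappa_f(\beta)-i\omega v_0|\leq\epsilon,\qquad|\Gamma(\pi^*,\zeta)|\geq\gamma_0 .
\end{equation}
\end{lemma}

\noindent{\it Proof.} Choose $f\in{\cal D}$ with $\int(1+\pi^*z)^\beta(n-f)dz\leq\epsilon/4$. Define
\begin{eqnarray*}
\Theta(\omega)&=&\int(1+\pi^*z)^\beta\,|(1+\pi^*z)^{i\omega}-1|\,\nu_0(dz),\\
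\Gamma_0(\omega)&=&b_0+\int z(1+\pi^*z)^{\beta-1+i\omega}\nu_0(dz).
\end{eqnarray*}
By (\ref{kf}), the first inequality in (\ref{freq}) holds if $\Theta(\omega)\leq\epsilon/2$. The function $\Gamma_0$ is the Fourier transform of a nonzero signed measure with exponential moments. So it is real analytic and not identically zero, and there is a small $\omega'$ with $\Theta(\omega')\leq\epsilon/4$ and $\Gamma_0(\omega')\neq0$. Dirichlet's theorem on simultaneous approximation, applied to larger and larger finite sets of atoms, gives $\omega_j\to\infty$ with $\Theta(\omega_j)\to0$. For $\omega=\omega'+\omega_j$ we have $\Theta(\omega)\leq\Theta(\omega')+\Theta(\omega_j)$ and $|\Gamma_0(\omega)-\Gamma_0(\omega')|\leq C\Theta(\omega_j)$. Finally $\Gamma(\pi^*,\beta+i\omega)-\Gamma_0(\omega)\to0$ by the Riemann--Lebesgue lemma. Take $\gamma_0=|\Gamma_0(\omega')|/2$ and $j$ large. \qed

\medskip
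For a small $\epsilon_0\in(0,1-p)$ let ${\cal U}$ be the class of functions $U=x^p/p+\phi$ with $\phi\in C^\infty(0,\infty)$ and
\[
|\phi(x)|\leq x^{p-\alpha},\qquad|x\phi'(x)|+|x^2\phi''(x)|\leq\epsilon_0x^p .
\]
They satisfy Assumption \ref{utility} with $K=1$, and they are strictly increasing and strictly concave. So are their value functions, and hence $\pi(t,x)$ is unique. For $U\in{\cal U}$ we have $p|\phi(x)|\leq\epsilon_0x^p$ and $|J(0,x)|\leq2\epsilon_0x^p$. By (\ref{loss}) and (\ref{mart}) this gives $|H(t,x)|\leq3\epsilon_0x^pe^{\kappa(p)t}$. Using (\ref{fb}), we fix $\epsilon_0$ so small that $\pi(t,x)\in I$ for all $(t,x)$ and all $U\in{\cal U}$. The constraint then never binds, and
\begin{equation}\label{foc}
x^pe^{\kappa(p)t}g'(\pi(t,x))=-M(t,x,\pi(t,x)).
\end{equation}

The next lemma is the key step. It shows that one packet of oscillations, placed at a suitable level of wealth, produces a large error at one horizon.

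\begin{lemma}\label{packet}
Let Assumption \ref{CP} hold and suppose $m>m_1$. Let $0<\delta<\min\{1,(m-m_1)/6\}$ and $x_0\geq1$. There are $T>1/\delta$, $x_1>2x_0$ and $\psi\in C_c^\infty(x_0,x_1)$ with
\begin{equation}\label{psi}
|\psi(x)|\leq x^{p-\alpha},\qquad|x\psi'(x)|+|x^2\psi''(x)|\leq\delta\epsilon_0x^p,
\end{equation}
such that every $U\in{\cal U}$ with $\phi=\psi$ on $[x_0,x_1]$ satisfies
\[
\min\{|A(T,1)-\pi^*|,\ \Err(T,1)\}\geq e^{-(c^*+6\delta)T}.
\]
\end{lemma}

\noindent{\it Proof.} {\it Step 1. Construction.}
Let $K_2\geq1$ be an upper bound for $\kappa''$ on $[\beta-1,\beta+1]$. Put $\delta_1=\delta^2/(2K_2)$, so that $\delta_1\leq\delta/2$. Take $f$ and $\gamma_0$ from Lemma \ref{frequency} with $\epsilon=\delta_1/2$, and put
\[
m_f=\kappa_f(\beta),\qquad v=\kappa_f'(\beta).
\]
Since $m=\kappa(\beta)-\lambda$, we have $m_f\geq m$. On the real axis $\kappa_f$ is convex and $\kappa_f\leq\kappa$. Comparing $v$ with the slopes of the chords over $[p-\alpha,\beta]$ and $[\beta,p]$, we get
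\begin{equation}\label{v}
6\delta<m_f-m_1\leq\frac{\alpha v}{2}\leq\kappa(p)-m_f .
\end{equation}
Let $\omega$ be a large frequency from Lemma \ref{frequency} and $\zeta=\beta+i\omega$. Define $T$ and a complex number $a$ by
\[
\omega=e^{(\alpha v/2-3\delta)T},\qquad|a|=e^{-5\delta T},\qquad a\,e^{T\kappa_f(\zeta)}\,\Gamma(\pi^*,\zeta)\in(0,\infty).
\]
Then $T\to\infty$ as $\omega\to\infty$. In the rest of the proof the constants, and the meaning of ``large $T$'', may depend on $\delta$, $x_0$, $f$ and $\gamma_0$, but not on $\omega$ or $U$.

Fix a smooth function $\chi$ with values in $[0,1]$, equal to 1 on $[-3,3]$ and to 0 outside $[-4,4]$. Define
\[
\psi(x)=\chi\Big(\frac{\ln x-vT}{\delta T}\Big)\,\re\frac{ax^\zeta}{\zeta-p}.
\]
On the support of $\psi$ we have $e^{\delta T}\leq x^{\alpha/2}/\omega\leq e^{5\delta T}$. Hence
\[
|\psi|\leq|a|x^\beta/\omega\leq x^{p-\alpha},\qquad|x\psi'|+|x^2\psi''|\leq C|a|\omega x^\beta\leq Ce^{-6\delta T}x^p .
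\]
For large $T$ this gives (\ref{psi}), and the support lies to the right of $x_0$ because $v>4\delta$. Choose $x_1>2x_0$ to the right of the support, with $x_1^{\alpha/2}\geq e^{\kappa(p)T}$.

Let $U\in{\cal U}$ with $\phi=\psi$ on $[x_0,x_1]$. For large $T$ the function $J_\psi=x\psi'-p\psi$ satisfies
\begin{equation}\label{Jpsi}
|J_\psi(x)|\leq2|a|x^\beta\ \mbox{ for all }x,\qquad J_\psi(x)=\re(ax^\zeta)\ \mbox{ if }|\ln x-vT|\leq3\delta T .
\end{equation}
The difference $J(0,\cdot)-J_\psi$ vanishes on $[x_0,x_1]$ and equals $J(0,\cdot)$ elsewhere. So, by (\ref{half}),
\begin{equation}\label{rest}
|J(0,x)-J_\psi(x)|\leq C(1+e^{-\kappa(p)T}x^p).
\end{equation}

{\it Step 2. The optimal wealth stays in phase with the Merton wealth.}
Since $m_f>m_1$, (\ref{Hjump}) gives $|H(s,y)|\leq C(1+y^\beta)e^{m_fs}$. By (\ref{fb}) and (\ref{v}),
\begin{equation}\label{apriori}
|\pi(s,y)-\pi^*|\leq C(y^{-p}+y^{-\alpha/2})e^{-\alpha vs/2},\quad s\geq0,\ y>0 .
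\end{equation}
Put $y_0=e^{-|b_0|\bar\pi}(1-\max I/\bar\pi)$. Let $T-1\leq t\leq T$ and $y_0\leq y\leq e^{\delta T}$. Let $X$ be optimal for $(t,y)$ and $\eta=y\xi$. By Lemma \ref{feedback} we may take $\pi_s=\pi(t-s,X_{s-})$ for all $s$. Consider the event
\[
{\cal G}=\Big\{\sup_{s\leq t}|\ln\xi_s-vs|\leq\delta T,\ \ N_t\leq e^{\delta T}\Big\}
\]
and let $\tau=t\wedge\inf\{s:|\ln(X_s/\eta_s)|>1\}$. On ${\cal G}$ we have $X_{s-}\geq y_0e^{vs-\delta T-1}$ for $s\leq\tau$. So (\ref{apriori}) gives $|\pi_s-\pi^*|\leq Ce^{(\delta-\alpha v/2)T}$ for $s\leq\tau$. As $|z|/(1+\pi z)$ is bounded for $\pi\in I$,
\[
|\ln(X_\tau/\eta_\tau)|\leq C(t+N_t)\sup_{s\leq\tau}|\pi_s-\pi^*|\leq Ce^{(2\delta-\alpha v/2)T}=Ce^{-\delta T}/\omega .
\]
For large $T$ this is less than 1, which forces $\tau=t$. Thus on ${\cal G}$ we have $|\ln X_t-vT|\leq3\delta T$ and $|X_t^\zeta-\eta_t^\zeta|\leq Ce^{-\delta T}\eta_t^\beta$. Off ${\cal G}$ we use the first bound in (\ref{Jpsi}) and (\ref{compare}). Together,
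\begin{equation}\label{phase}
|J_\psi(X_t)-\re(a\eta_t^\zeta)|\leq C|a|\eta_t^\beta\big(e^{-\delta T}+1_{{\cal G}^c}\big)+C(1+B_t).
\end{equation}

The event ${\cal G}$ is typical under the probability $dQ=Y_t\xi_t^\beta e^{-m_ft}dP$. Indeed, by (\ref{Ymart}) the process $\xi_s^h\exp(-s(\kappa_f(\beta+h)-m_f))$ is a $Q$-martingale for $|h|\leq1$. Since $\kappa_f''\leq\kappa''$, we have $\kappa_f(\beta+h)-m_f\leq vh+K_2h^2/2$. Doob's inequality with $h=\pm\delta/K_2$ gives
\[
Q\Big(\sup_{s\leq t}|\ln\xi_s-vs|>\delta T\Big)\leq2e^{-\delta_1T}.
\]
Under $Q$ the jumps have intensity $(1+\pi^*z)^\beta(\nu(dz)-f(z)dz)$, so $E_Q[N_t]\leq CT$. With Markov's inequality we obtain
\begin{equation}\label{typical}
Q({\cal G}^c)\leq Ce^{-\delta_1T}.
\end{equation}

{\it Step 3. Asymptotics of $H$.}
We claim that, for $T-1\leq t\leq T$ and all $y\geq y_0$,
\begin{equation}\label{Hasym}
\big|H(t,y)-\re\big(ay^\zeta e^{t\kappa_f(\zeta)}\big)\big|\leq C|a|y^{\beta+1}e^{(m_f-\delta_1)T}.
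\end{equation}
By (\ref{Ymart}), $y^\zeta e^{t\kappa_f(\zeta)}=E[Y_t\eta_t^\zeta]$. Suppose $y\leq e^{\delta T}$. Then (\ref{thin}), (\ref{rest}), (\ref{phase}), (\ref{typical}) and Lemma \ref{value} bound the left side by
\[
C|a|y^\beta e^{(m_f-\delta_1)T}+CTy^pe^{m_1T}.
\]
Suppose $y>e^{\delta T}$. Then (\ref{phase}) still holds with $1$ in place of $1_{{\cal G}^c}$, and we get the same bound with $e^{-\delta_1T}$ replaced by $1\leq ye^{-\delta_1T}$. Since $m_1<m_f-5\delta-\delta_1$ by (\ref{v}), the claim follows in both cases.

{\it Step 4. The portfolio.}
Let $X$ be optimal for $(T,1)$. Work on the event $\{N_1=0\}$, which has probability $e^{-\nu({\cal Z})}$, and let $0\leq s\leq1$. There $e^{-|b_0|\bar\pi}\leq X_s\leq C$, and (\ref{apriori}) gives $\omega|\pi_s-\pi^*|\leq Ce^{-3\delta T}$. Also $|\partial\Gamma/\partial\pi|\leq C\omega$ on $I$. Together with (\ref{freq}) this gives, uniformly in $s$ as $T\to\infty$,
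\[
X_s^\zeta=e^{\zeta v_0s}(1+o(1)),\qquad\Gamma(\pi_s,\zeta)=\Gamma(\pi^*,\zeta)(1+o(1)).
\]
We insert (\ref{Hasym}) into (\ref{M}). This is allowed because $X_s(1+\pi_sz)\geq y_0$, and the error is $\nu$-integrable because $\beta+1<2$. By the choice of $a$,
\begin{eqnarray*}
M(T-s,X_s,\pi_s)&=&\big|a\,e^{T\kappa_f(\zeta)}\Gamma(\pi^*,\zeta)\big|\ \re\Big(e^{s(\zeta v_0-\kappa_f(\zeta))}(1+o(1))\Big)\\
&&{}+O\big(|a|e^{(m_f-\delta_1)T}\big).
\end{eqnarray*}
By (\ref{freq}), the first factor is at least $\gamma_0|a|e^{(m_f-\delta_1/2)T}$, and $\zeta v_0-\kappa_f(\zeta)$ lies within $1/4$ of the real number $\beta v_0-m_f$. So the second factor is bounded below by a positive constant, and the main term dominates the error. Now (\ref{foc}), the bound $|g'(\pi)|\leq C|\pi-\pi^*|$ on $I$, and $m_f\geq m$ give
\[
|\pi_s-\pi^*|\geq C^{-1}e^{-(c^*+5\delta+\delta_1/2)T},\quad0\leq s\leq1 .
\]
At $s=0$ this bounds $|A(T,1)-\pi^*|$ from below. Integration over $s$ and over $\{N_1=0\}$ gives the same bound for $\Err(T,1)$. The lemma follows by taking $\omega$ large. \qed

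\medskip
We now state the main result of the paper.

\begin{theorem}\label{lower}
Let Assumption \ref{market} hold. Suppose that $\lambda=\infty$ or Assumption \ref{CP} holds, and that $c^*<\kappa(p)$. Then there is a strictly concave $U\in C^\infty(0,\infty)$ satisfying Assumption \ref{utility}, with $-xU''(x)/U'(x)\to1-p$ as $x\to\infty$, such that
\begin{equation}\label{exact}
\limsup_{t\to\infty}\frac1t\ln\Err(t,1)=-c^* .
\end{equation}
If in addition $c^*<r\alpha+d(\alpha)$, then (\ref{exact}) also holds with $|A(t,1)-\pi^*|$ in place of $\Err(t,1)$. The condition $c^*<\kappa(p)$ is satisfied whenever $E[\ln\xi_1]\geq0$.
\end{theorem}

\noindent{\it Proof.} The upper bounds are Theorem \ref{upper} and Corollary \ref{pointwise}. The condition $c^*<\kappa(p)$ means $m>0$. If $m=m_1$, then $\kappa(p-\alpha)>0$ and $c^*=r\alpha+d(\alpha)$, and Lemma \ref{twopowers} applies.

If $m>m_1$, then $\lambda<\infty$, so Assumption \ref{CP} holds. Take small numbers $\delta^{(j)}\downarrow0$ and $x_0=1$. Apply Lemma \ref{packet} successively, with $\delta^{(j)}$ and $x_{j-1}$, to obtain $T_j$, $x_j$ and $\psi_j\in C_c^\infty(x_{j-1},x_j)$. The supports are disjoint and $x_j\to\infty$. So by (\ref{psi}) the function
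\[
U(x)=\frac{x^p}{p}+\sum_{j\geq1}\psi_j(x)
\]
belongs to ${\cal U}$, and its relative risk aversion tends to $1-p$. Both errors at the horizon $T_j$ are at least $\exp(-(c^*+6\delta^{(j)})T_j)$, and $T_j\to\infty$.

Finally, strict convexity gives $\kappa(p-\alpha)>(p-\alpha)\kappa'(0)=(p-\alpha)E[\ln\xi_1]$, which proves the last statement. \qed

\medskip
The answer to the question of Bian and Zheng does not need the condition $c^*<\kappa(p)$. Put
\[
r_c=\frac2\alpha\Big(d\Big(\frac\alpha2\Big)+\lambda\Big)\in(0,\infty].
\]
This number is determined by $p$, $\alpha$ and the law of $L$.

\begin{corollary}\label{critical}
Let Assumption \ref{market} hold. If $r<r_c$, then every $U$ satisfying Assumption \ref{utility} has $\Err(t,x)\leq D(x)e^{-r\alpha t}$ for $t\geq2$. If $r>r_c$ and Assumption \ref{CP} holds, then there is a smooth strictly concave $U$ satisfying Assumption \ref{utility} for which $e^{r\alpha t}\Err(t,1)$ and $e^{r\alpha t}|A(t,1)-\pi^*|$ are both unbounded.
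\end{corollary}

\noindent{\it Proof.} The first two entries of (\ref{cstar}) exceed $r\alpha$, and the third equals $\alpha(r+r_c)/2$. If $r<r_c$, then $c^*>r\alpha$ and Theorem \ref{upper} applies. If $r>r_c$, then $c^*<r\alpha$, so $c^*$ is smaller than the first two entries and Theorem \ref{lower} applies. \qed

\medskip
Under Assumption \ref{CP} we have $c^*/(r\alpha)\to1/2$ as $r\to\infty$. So $1/2$ is the largest fraction of the exponent in (\ref{BZ}) that is valid in all the markets considered here.

\begin{example}{\rm
We have $\lambda=\infty$ in every jump diffusion model. The same is true in the variance gamma and normal inverse Gaussian models, whose L\'evy measures are infinite with continuous densities. Whenever these models satisfy Assumption \ref{market}, the exponent $r\alpha$ is valid at all interest rates, and if $\kappa(p-\alpha)>0$ the best exponent is $r\alpha+d(\alpha)$. In the Black--Scholes model with Sharpe ratio $\theta=b/\sigma$,
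\[
d(s)=\frac{\theta^2s(1-s)}{2(1-p)^2}.
\]
For $p=3/4$ and $\alpha=1/2$ this gives $r\alpha+d(\alpha)=r/2+2\theta^2$, the exponent that Bian and Zheng (2015, Example 3.15) compute for one particular utility.
}\end{example}

\begin{example}\label{exPoisson}{\rm
Take $p=1/3$, $\alpha=1/4$, $b=0.04$, $r=0.06$ and $\bar\pi=2$. The exponent in (\ref{BZ}) is $0.015$. In the Black--Scholes market with $\sigma=0.2$ we have $\pi^*=1.5$, $d(s)=0.045s(1-s)$ and $\kappa(p)=0.03$, so the best exponent is $c^*\approx0.0234$.

Now replace the Brownian motion by jumps of size $-h$ with intensity $0.04/h^2$, keeping the mean and the variance of $L$. For small $h$, Assumptions \ref{market} and \ref{CP} hold and $\lambda=0$. As $h\to0$, Taylor's formula shows that $g$, $\pi^*$ and $d$ converge to their Black--Scholes values. Hence
\[
r_c\to0.045\cdot\frac78\approx0.039,\qquad c^*\to0.0075+0.045\cdot\frac7{64}\approx0.0124 .
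\]
So (\ref{BZ}) fails for all small $h$. The best exponent is discontinuous in the diffusion limit, by a factor of almost two.
}\end{example}

\begin{remark}{\rm
Atoms are not needed for the failure. If Assumption \ref{CP} holds with $\nu_0=0$, then $r_c$ is still finite, and (\ref{kf}) gives $\kappa(\beta)-\lambda=\beta v_0-\nu({\cal Z})$. For $r>r_c$ the rate is then set by the single path on which the stock never jumps. In this case the condition $b_0\neq0$ cannot be dropped. If $b_0=0$ and $\nu$ has a density in $C_c^1({\cal Z})$, integration by parts in (\ref{M}) gives $|M|\leq C\rho$. By (\ref{fb}), the bound (\ref{BZ}) then holds at every interest rate for all differentiable $U$ satisfying Assumption \ref{utility}.
}\end{remark}

\section{Conclusions}
We have studied utilities that differ from $x^p/p$ by a relative error $O(x^{-\alpha})$, $0<\alpha<p<1$, in square integrable L\'evy markets with one stock and an interior Merton proportion. The turnpike property always holds in mean square, with more than half of the exponent found by Bian and Zheng. Their full exponent survives if there is a Brownian part or a large enough intensity of jumps with a regular density. In the compound Poisson markets of Assumption \ref{CP} it is lost above a critical interest rate. When $\lambda=\infty$ or Assumption \ref{CP} holds, formula (\ref{cstar}) gives the best exponent, provided $c^*<\kappa(p)$.

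We have not decided whether the upper bound is sharp when $c^*=\kappa(p)$. The same applies when the third entry of (\ref{cstar}) is the smallest and Assumption \ref{CP} fails, for instance for singular continuous jump laws. The borderline case $r=r_c$, the utilities with $p\leq0$, and the corresponding question for stochastic volatility are also not treated here.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Bian, B., Zheng, H. (2015). Turnpike property and convergence rate for an investment model with general utility functions. {\it J. Econom. Dynam. Control} 51, 28--49. arXiv:1409.7802.
\item Bian, B., Zheng, H. (2019). Turnpike property and convergence rate for an investment and consumption model. {\it Math. Financ. Econ.} 13, 227--251. arXiv:1808.04265.
\item Bismut, J.-M. (1981). Martingales, the Malliavin calculus and hypoellipticity under general H\"ormander's conditions. {\it Z. Wahrsch. Verw. Gebiete} 56, 469--505.
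\item Bismut, J.-M. (1983). Calcul des variations stochastique et processus de sauts. {\it Z. Wahrsch. Verw. Gebiete} 63, 147--235.
\item Bouchard, B., Touzi, N. (2011). Weak dynamic programming principle for viscosity solutions. {\it SIAM J. Control Optim.} 49, 948--962.
\item Cox, J., Huang, C. (1992). A continuous-time portfolio turnpike theorem. {\it J. Econom. Dynam. Control} 16, 491--507.
\item Dybvig, P., Rogers, L.C.G., Back, K. (1999). Portfolio turnpikes. {\it Rev. Financ. Stud.} 12, 165--195.
\item Feller, W. (1971). {\it An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd ed. Wiley.
\item Guasoni, P., Kardaras, C., Robertson, S., Xing, H. (2014). Abstract, classic, and explicit turnpikes. {\it Finance Stoch.} 18, 75--114.
\item Huang, C., Zariphopoulou, T. (1999). Turnpike behavior of long-term investments. {\it Finance Stoch.} 3, 15--34.
\item Huberman, G., Ross, S. (1983). Portfolio turnpike theorems, risk aversion, and regularly varying utility functions. {\it Econometrica} 51, 1345--1362.
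\item Kallsen, J. (2000). Optimal portfolios for exponential L\'evy processes. {\it Math. Methods Oper. Res.} 51, 357--374.
\item Kramkov, D., Schachermayer, W. (1999). The asymptotic elasticity of utility functions and optimal investment in incomplete markets. {\it Ann. Appl. Probab.} 9, 904--950.
\item Yamamichi, H. (2025). Convergence rates for portfolio turnpikes in stochastic factor models. arXiv:2512.00346.
\end{list}

\end{document}
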